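# How Many Outliers Can Fast and Robust Principal Components Inference Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals in robust principal components analysis (PCA) have length of order $n^{-1/2}$. We ask how many outliers such inference can withstand when the dimension $p$ grows. The clean data are normal, and $n^\gamma\le p\le n^{1/2-\gamma}$ for a fixed $\gamma>0$. A shape estimator *tolerates* $m$ outliers if it keeps the classical rates, in operator norm and in each fixed direction, when $m$ observations are replaced. Biweight MM estimators fail once $m\gg\sqrt n/p$. An affine equivariant screening of pairs of observations runs in polynomial time and tolerates $\sqrt{n/(p\log n)}$ outliers. Below this order it estimates separated eigenvalues and their loadings with full efficiency, and a fast bootstrap is consistent. An exhaustive screening tolerates $\sqrt n/\log n$ outliers. Our main result is that, assuming the bipartite planted clique conjecture, no polynomial-time estimator tolerates $n^\eta\sqrt{n/p}$ outliers for any $\eta>0$. Under this conjecture, fast computation costs a factor $\sqrt p$ in the number of outliers, up to a factor $n^{o(1)}$.

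KEY WORDS: Bootstrap; Computational complexity; MM estimators; Planted clique; Principal components; Robust inference.

## 1. INTRODUCTION

A standard way to robustify PCA is to compute one robust shape matrix and read all eigenvalues and loadings from it. Salibián-Barrera, Van Aelst, and Willems (2006) turned this into a method of inference by combining the MM estimator of Tatsuoka and Tyler (2000) with the fast and robust bootstrap of Salibian-Barrera and Zamar (2002). Their consistency theorem concerns the limit of the estimator under the distribution that generates the data, outliers included. Their simulations measure coverage for the parameters of the clean distribution. They expect similar performance for other outlier configurations, provided that the estimator identifies the outliers.

This leaves a basic question open. Inference about the clean distribution requires the effect of unidentified outliers to stay within the standard error $n^{-1/2}$. For how many outliers can this be guaranteed, and does the answer change if the method has to be fast?

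The breakdown point does not answer this question, nor do the known minimax rates. With a fraction $\varepsilon$ of outliers, the optimal error in operator norm is of order $\sqrt{p/n}+\varepsilon$ (Chen, Gao, and Ren 2018). Polynomial-time estimators attain a dimension-free error of order $\varepsilon\log(1/\varepsilon)$ once $n$ exceeds roughly $p^2/\varepsilon^2$ (Diakonikolas et al. 2019). These bounds do not resolve errors below $\sqrt{p/n}$, which is $\sqrt p$ standard errors of a single eigenvalue. The robust confidence sets of Diakonikolas, Gao, Kane, and Luo (2026) concern a whole mean vector and are judged by their diameter. On the classical side, it is well known that estimators based on Mahalanobis distances become more sensitive as $p$ grows (Hampel, Ronchetti, Rousseeuw, and Stahel 1986; Rocke 1996). This says nothing about other fast methods.

Table 1 summarizes our answer. The third line is the main result. It applies to every polynomial-time procedure that returns one shape matrix, including outlier removal followed by a classical analysis.

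*Table 1. Tolerance of $m$ Outliers (Definition 1), for Normal Data With $n^\gamma\le p\le n^{1/2-\gamma}$*

| Estimator | Result |
|---|---|
| Biweight MM or S | fails if $m\gg\sqrt n/p$ |
| Pairwise screening (polynomial time) | succeeds if $m=O(\sqrt{n/(p\log n)})$ |
| Any polynomial-time estimator | fails if $m\ge n^\eta\sqrt{n/p}$, assuming the bipartite planted clique conjecture |
| Exhaustive screening | succeeds if $m=O(\sqrt n/\log n)$ |
| Any estimator | fails if $m\gg\sqrt n$ (standard) |

Reductions from planted clique problems are known for sparse PCA (Berthet and Rigollet 2013) and for robust estimation of sparse parameters (Brennan and Bresler 2020). Hardt and Moitra (2013) and Hopkins and Li (2019) related robust estimation for nonnormal data to small-set expansion. For the normal model, Diakonikolas, Kane, and Stewart (2017) proved lower bounds on errors in norm for statistical query algorithms. Our reduction concerns the ordinary contaminated normal model, with no sparsity assumption on its parameters. It covers all polynomial-time algorithms and operates at the scale of a standard error.

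Section 2 defines tolerance and treats MM estimators. Section 3 introduces the screening estimators and their bootstrap. Section 4 presents the computational barrier and credits the ideas used in its proof. Section 5 concludes, and the Appendix contains the proofs.

## 2. OUTLIER TOLERANCE

### 2.1 Definition

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors. We observe $y_1,\dots,y_n$, obtained by replacing at most $m$ of them. The replacements may depend on the whole sample. All parameters may vary with $n$, and throughout we assume:

(R1) $n^\gamma\le p\le n^{1/2-\gamma}$ for a fixed $\gamma>0$.

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The traceless part of $A$ is $A^\circ=A-(\operatorname{tr}A/p)I$. Constants $C$ may change from line to line.

The shape of a positive definite matrix $V$ is $\operatorname{sh}(V)=(\det V)^{-1/p}V$. Put $\Gamma=\operatorname{sh}(\Sigma)$. A shape estimator $\hat\Gamma$ is positive definite with determinant 1, and its standardized error is
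$$\Delta=\Gamma^{-1/2}\hat\Gamma\,\Gamma^{-1/2}-I .$$

**Definition 1.** A shape estimator *tolerates $m$ outliers* if
$$\|\Delta\|=O_P(\sqrt{p/n})\qquad\text{and}\qquad a^\top\Delta b=O_P(n^{-1/2})\tag{1}$$
for all sequences of parameters, of replacement rules, and of deterministic unit vectors $a,b$.

These are the rates of the classical estimator on clean data. To see their meaning for PCA, let $\lambda_k,v_k$ be the ordered eigenvalues and the eigenvectors of $\Gamma$. Call $\lambda_j$ *separated* if $\min_{k\ne j}|\log(\lambda_k/\lambda_j)|$ is bounded away from 0. For a unit vector $a$, put
$$h=\sum_{k\ne j}\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}(a^\top v_k)v_k .$$
If $\lambda_j$ is separated, $\|\Delta\|$ is small, and $\hat v_j^\top v_j\ge0$, then
$$\hat\lambda_j/\lambda_j-1=v_j^\top\Delta v_j+O(\|\Delta\|^2),\qquad a^\top(\hat v_j-v_j)=h^\top\Delta v_j+O(\|\Delta\|^2).\tag{2}$$
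This standard expansion is verified in the Appendix. Because $p/n=o(n^{-1/2})$, (1) gives root-$n$ accuracy for the eigenvalue and its loadings.

No estimator tolerates $m\gg\sqrt n$ outliers. Indeed, for a unit vector $u$, samples from $N_p(0,I)$ and $N_p(0,I+\delta uu^\top)$ can be coupled to differ in $O_P(n\delta)$ observations, and we may take $n^{-1/2}\ll\delta\ll m/n$.

### 2.2 MM Estimators

Let $\rho_c(z)=1-(1-z^2/c^2)_+^3$ be the normalized biweight loss. Let $\hat\sigma$ be the scale of the S estimator that constrains the average of $\rho_{c_0}$ to a value in $(0,1/2]$. For $c_1\ge c_0$, the MM estimator $(\hat\mu,\hat\Gamma)$ minimizes $\sum_i\rho_{c_1}(d_i/\hat\sigma)$, where $d_i^2=(y_i-\hat\mu)^\top\hat\Gamma^{-1}(y_i-\hat\mu)$. The choice $c_1=c_0$ gives the S estimator.

**Theorem 1.** Assume (R1). If $mp/\sqrt n\to\infty$, then the MM estimator does not tolerate $m$ outliers.

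An outlier at Mahalanobis distance $\sqrt p$ receives the same weight as a typical observation, yet it contributes $p/n$ in its own direction. A cluster of such points is invisible to distances, but it shows up in inner products.

## 3. PRINCIPAL COMPONENTS ANALYSIS BASED ON SCREENED DATA

### 3.1 Two Screening Estimators

For an index set $R$, let $\bar y_R$ and $S_R$ be the mean and covariance matrix (with divisor $|R|$) of the corresponding observations. Put
$$M_{ij}=(y_i-\bar y_R)^\top S_R^{-1}(y_j-\bar y_R).$$

**Definition 2.** Start with $R=\{1,\dots,n\}$. While some $i\in R$ has $M_{ii}>2p$, delete one such $i$ and recompute $M$. Then hold $M$ fixed and continue in one of two ways.

- *Pairwise screening.* While there are distinct $i,j\in R$ with $|M_{ij}|>3\sqrt{p\log n}$, delete both.
- *Exhaustive screening.* Replace $R$ by a largest subset all of whose subsets $J$ satisfy $\|(M_{ij})_{i,j\in J}\|\le3p+20|J|\log n$.

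The estimator is $\hat\Gamma=\operatorname{sh}(S_R)$ for the final set $R$.

Choices are resolved by the order of the indices. If a singular covariance matrix occurs, nothing is deleted; this event has vanishing probability in what follows. Both estimators are affine equivariant, and neither uses $m$. Pairwise screening takes $O(n^2p^2)$ operations.

Conditions on all small subsets are familiar from the resilience criterion of Steinhardt, Charikar, and Valiant (2018). Related conditions on inner products were used for robust mean testing by Canonne, Hopkins, Li, Liu, and Narayanan (2023).

Put $\tau=\sqrt{p\log n}$ for pairwise screening and $\tau=\log n$ for exhaustive screening. Let $\Delta_0$ be the standardized error of the classical shape estimator computed from the unobserved clean sample.

**Theorem 2.** Assume (R1) and $m\tau=O(\sqrt n)$. With probability tending to 1, simultaneously for all replacements of at most $m$ observations,
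$$\|\Delta-\Delta_0\|\le C\,\frac{p+m\tau}{n}.$$
In particular, the estimator tolerates $m$ outliers.

### 3.2 Fast Bootstrap

As in the fast and robust bootstrap, we compute the weights only once. Draw multinomial counts $N_1,\dots,N_n$ with $n$ trials and equal probabilities. Let $\hat\Gamma^*$ be the shape of the covariance matrix in which $y_i$ has weight proportional to $N_i1\{i\in R\}$. No linear correction is needed.

**Theorem 3.** Assume (R1) and $m\tau=o(\sqrt n)$, and let $\lambda_j$ be separated. Let $a$ be a deterministic unit vector for which $|h|$ is bounded away from 0. Then, for every replacement rule,
$$\sqrt n(\hat\lambda_j/\lambda_j-1)\Rightarrow N(0,2),\qquad \sqrt n\,a^\top(\hat v_j-v_j)/|h|\Rightarrow N(0,1).$$
The conditional laws of $\sqrt n(\hat\lambda_j^*/\hat\lambda_j-1)$ and $\sqrt n\,a^\top(\hat v_j^*-\hat v_j)/|h|$ converge in probability to the same limits.

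These are the limits for classical PCA on clean data. Percentile intervals therefore have asymptotically nominal coverage, with no loss of efficiency.

## 4. A COMPUTATIONAL BARRIER

### 4.1 The Hardness Assumption

A polynomial-time procedure is a sequence of randomized algorithms, one for each $n$, whose running times are bounded by a fixed power of $n$. As is customary in average-case reductions, we allow real arithmetic, standard matrix factorizations, and sampling from explicit univariate densities. Ma and Wu (2015) discuss discretization.

In the bipartite planted clique problem one observes an $n\times p$ binary matrix. Under the null hypothesis its entries are independent fair bits. Under the alternative, $k$ rows and $l$ columns are chosen uniformly at random, and the entries in their intersection are set to 1. We use the following conjecture (see Brennan and Bresler 2020).

(BPC) Suppose that $n$ and $p$ are polynomially related, and that $k\le n^{1/2-c}$ and $l\le p^{1/2-c}$ for some $c>0$. Then the rejection probabilities of any polynomial-time test under the two hypotheses differ by $o(1)$.

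We need this unbalanced form, and we do not derive it from the ordinary planted clique conjecture.

### 4.2 Main Result

For a unit vector $u$, consider the contaminated normal model
$$y_i=\Sigma^{1/2}(g_i+t\,s_i\,u),\qquad i=1,\dots,n.\tag{3}$$
Here $g_i\sim N_p(0,I)$, $P(s_i=0)=1-\varepsilon$, $P(s_i=1)=P(s_i=-1)=\varepsilon/2$, and all variables are independent.

**Theorem 4.** Assume (R1) and (BPC). Fix $0<\eta\le\gamma/6$, let $n^{2\eta}\sqrt{n/p}\le m\le n^{1/2-\eta}$, and put
$$\varepsilon=m/n,\qquad t^2=n^{-\eta}\sqrt p,\qquad\delta=\varepsilon t^2 ,$$
so that $\delta\ge n^{-1/2+\eta}$. Let $\hat\Gamma$ be a polynomial-time shape estimator with $\|\hat\Gamma-I\|=O_P(\sqrt{p/n})$ for clean samples from $N_p(0,I)$.

(a) There are unit vectors $u=u_n$ such that, in model (3) with $\Sigma=(I+\delta uu^\top)^{-1}$,
$$u^\top\Delta u=\delta+o_P(\delta).$$

(b) Suppose that $\hat\Gamma$ is also affine equivariant. Then in model (3), for every $\Sigma$ and all deterministic unit vectors $u,a,b$, we have $\|\Delta\|=O_P(\sqrt{p/n})$ and
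$$a^\top\Delta b=\delta\,(a^\top u)(b^\top u)+o_P(\delta).$$
In particular, if $\lambda_j$ is separated and $u=v_j$, then $\hat\lambda_j/\lambda_j-1=\delta+o_P(\delta)$.

The bias $\delta$ is exactly that of classical PCA. Thus no estimator covered by (b) removes any fixed fraction of the effect of these outliers. Any interval that contains $\hat\lambda_j$ and has length $O_P(\lambda_jn^{-1/2})$ has coverage tending to 0, however it is calibrated. On the same data, exhaustive screening gives efficient intervals with nominal coverage, by Theorem 3.

**Corollary 1.** Under (R1) and (BPC), no polynomial-time shape estimator tolerates $n^{\eta}\sqrt{n/p}$ outliers, for any $\eta>0$.

The difficulty is that $\delta$ is smaller than the sampling error $\sqrt{p/n}$ of the whole matrix. An estimator that avoided the bias would not visibly reveal $u$, so it does not directly yield a test for a planted clique.

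The proof has three steps. First, we map the clique problem to a version of (3) whose overall covariance matrix is $I$. Second, we show that polynomials of bounded degree cannot correct the bias in this model. Third, we average the estimator over added noise and subtract its low-degree part. What remains is negligible on clean data, so it would detect the clique if the estimator corrected the bias.

Several of the ideas come from earlier work. The conversion of bits to normal variables follows Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018). Matching moments along a hidden direction is the device of Diakonikolas et al. (2017). The operator in Lemma A.2 is a pseudocalibrated moment matrix in the sense of Barak et al. (2019). Using noise to reduce efficient algorithms to their low-degree parts is an idea of Nagda and Raghavendra (2025), who applied it to testing for a planted clique.

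**Remark 1.** The barrier concerns the production of one matrix that serves all directions. For a single direction $u$ specified in advance, the median absolute deviation of the projected data estimates $u^\top\Sigma u$ with relative error $O_P(n^{-1/2})$ whenever $m=O(\sqrt n)$. The conclusion about a given eigenvalue in (b) uses affine equivariance.

## 5. CONCLUSION

For normal data under (R1), the largest number of outliers that a shape estimator can tolerate is $\sqrt n$, up to a logarithm. Assuming (BPC), the corresponding number for polynomial-time estimators is $\sqrt{n/p}$, up to a factor $n^{o(1)}$. Biweight MM estimators fall short of this by at least a further factor of about $\sqrt p$, which pairwise screening recovers.

Only Theorem 4 and Corollary 1 depend on the conjecture. The screening constants were chosen for the proofs. We make no claim about finite-sample performance or about a high breakdown point for the screening estimators. Other elliptical models and dimensions beyond $\sqrt n$ are not treated.

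## APPENDIX: PROOFS

We use three standard facts. See Vershynin (2018) for the first two and Janson (1997, chap. 5) for the third.

(F1) The largest singular value of a $j\times p$ standard normal matrix exceeds $\sqrt j+\sqrt p+x$ with probability at most $e^{-x^2/2}$. For $j\ge p$, the same bound holds for the probability that the smallest is below $\sqrt j-\sqrt p-x$.

(F2) Let $z_i\in\mathbb R^d$ be iid with $|z_i|\le L$ and $\|Ez_iz_i^\top\|=O(1)$. If $L^2\log d=o(n)$, then $\|n^{-1}\sum z_iz_i^\top-Ez_1z_1^\top\|=O_P(L\sqrt{\log d/n})$.

(F3) For polynomials of degree at most $D$ in normal variables, with values in a Hilbert space, the $L^1$, $L^2$, and $L^4$ norms are equivalent. The constants depend only on $D$.

We also use that, for symmetric $B$ with $\|B\|\le1/2$,
$$\det(I+B)=1\quad\text{implies}\quad|\operatorname{tr}B|\le\|B\|_F^2\le p\|B\|^2.\tag{A.1}$$

### Proof of (2)

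By the minimax principle, $|\hat\lambda_j/\lambda_j-1|\le\|\Delta\|$. Work in the basis $v_1,\dots,v_p$, and let $z$ be proportional to $\Gamma^{1/2}\hat v_j$. The eigenvalue equation reads
$$(\hat\lambda_j/\lambda_k-1)z_k=(\Delta z)_k .$$
For $k\ne j$ the factor on the left is bounded away from 0. We may therefore scale $z$ so that $z_j=1$, and then $|z-v_j|=O(\|\Delta\|)$. The equation for $k=j$ gives the first expansion.

For $k\ne j$, the ratio of coordinates $k$ and $j$ of $\hat v_j$ is $\sqrt{\lambda_j\lambda_k}\,(\Delta z)_k/(\hat\lambda_j-\lambda_k)$. Replacing $\hat\lambda_j$ by $\lambda_j$, replacing $z$ by $v_j$, and normalizing each change the vector by $O(\|\Delta\|^2)$. ∎

### Proof of Theorem 1

We may decrease $m$ so that $m\le\sqrt{n/p}$, while still $mp/\sqrt n\to\infty$. Take $\mu=0$, $\Sigma=I$, and orthonormal vectors $a,b$. Replace the last $m$ observations by $\sqrt{p/2}\,(a+b)$, and suppose that (1) holds.

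Put $\nu=p/(c_1\hat\sigma)^2$ and $w_i=(1-\nu d_i^2/p)_+^2$. By the estimating equations, $\hat\mu$ is the weighted mean with weights $w_i$, and $\hat\Gamma=\operatorname{sh}(V)$ for the weighted covariance matrix $V$. Comparison with the S estimator, using $\rho_{c_1}\le\rho_{c_0}$, gives
$$n^{-1}\sum w_i\ge n^{-1}\sum w_i^{3/2}\ge1/2 .$$
Hence $|\hat\mu|=O_P(1)$ by (F1), and $\max_i|d_i^2/p-1|=o_P(1)$. It follows that $\nu\le1/4$ with probability tending to 1, and that $w_i=(1-\nu)^2+o_P(1)$ uniformly in $i$.

For the clean observations, put $w_i^0=(1-\nu|x_i|^2/p)^2$, and let $r$ be the root mean square of $w_i-w_i^0$. With $B=\hat\Gamma^{-1}-I$,
$$d_i^2-|x_i|^2=(x_i^\top Bx_i-\operatorname{tr}B)+\operatorname{tr}B-2\hat\mu^\top\hat\Gamma^{-1}x_i+\hat\mu^\top\hat\Gamma^{-1}\hat\mu .$$
Apply (F2) to the vectors $(x_ix_i^\top-I)1\{|x_i|^2\le2p\}$. It shows that the first term has mean square $O_P(\|B\|_F^2)$, uniformly in $B$. Because $\|B\|_F=O_P(p/\sqrt n)$, (A.1) and (F1) give
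$$r=O_P(n^{-1/2}+|\hat\mu|/p).$$

The weight $w_i^0$ is a combination of $(|x_i|^2/p)^k$, $k=0,1,2$, with bounded coefficients that do not depend on $i$. By symmetry and Chebyshev's inequality, the sums over clean observations satisfy
$$\Big|n^{-1}\sum w_i^0x_i\Big|=O_P(\sqrt{p/n}),\qquad n^{-1}\sum w_i^0(a^\top x_i)(b^\top x_i)=O_P(n^{-1/2}).$$
Thus $|\hat\mu|=O_P(\sqrt{p/n}+r+m\sqrt p/n)$. Together with the bound on $r$, this yields $|\hat\mu|=O_P(\sqrt{p/n})$ and $r=O_P(n^{-1/2})$. By the Cauchy–Schwarz inequality,
$$a^\top Vb=(1+o_P(1))\frac{mp}{2n}+O_P(n^{-1/2}).$$
Both $\operatorname{tr}V/p$ and $\operatorname{tr}\hat\Gamma/p$ tend to 1 in probability, so $a^\top\Delta b$ has the same expansion. This contradicts (1). ∎

### Proof of Theorem 2

By equivariance, take $\mu=0$ and $\Sigma=I$. Let $\bar x$ and $S$ be the mean and covariance matrix of the clean sample. Normal tail bounds and (F1), with a union bound over subsets, show that with probability tending to 1,
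$$\max_i\big||x_i|^2/p-1\big|=o(1),\qquad\max_{i\ne j}|x_i^\top x_j|\le2.5\sqrt{p\log n},\qquad\|S-I\|+|\bar x|\le C\sqrt{p/n},$$
and
$$\Big\|\sum_{i\in J}x_ix_i^\top\Big\|\le2p+18|J|\log n\quad\text{for all }J.\tag{A.2}$$
We work on this event. Let $\mathcal C$ be the set of indices that were not replaced. By (A.2), $\|S_{\mathcal C}-I\|+|\bar y_{\mathcal C}|\le C\sqrt{p/n}$.

*The first stage.* Suppose that $R\supset\mathcal C$, and put $e=\bar y_{\mathcal C}-\bar y_R$. Then
$$|R|S_R=|\mathcal C|(S_{\mathcal C}+ee^\top)+\sum_{i\in R\setminus\mathcal C}(y_i-\bar y_R)(y_i-\bar y_R)^\top .\tag{A.3}$$
Dropping the last sum and using the Cauchy–Schwarz inequality gives, for $i\in\mathcal C$,
$$M_{ii}\le\frac n{|\mathcal C|}\left\{1+(x_i-\bar y_{\mathcal C})^\top S_{\mathcal C}^{-1}(x_i-\bar y_{\mathcal C})\right\}=(1+o(1))p .$$
So the first stage deletes no index in $\mathcal C$.

At the end of this stage, the last sum in (A.3) is at most $2pmS_R$ in the positive semidefinite order. The same bound holds for $|\mathcal C|ee^\top$, because $|\mathcal C|e=-\sum_{R\setminus\mathcal C}(y_i-\bar y_R)$. As $m=o(\sqrt n)$ and $mp/n\to0$, we obtain
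$$\|S_R-I\|\le C(\sqrt{p/n}+mp/n),\qquad|\bar y_R|\le C\sqrt{p/n}.\tag{A.4}$$

*The second stage.* For pairwise screening we have $m\le\sqrt{n/p}$ eventually. Then (A.4) gives
$$M_{ij}=x_i^\top x_j+O(p\sqrt{p/n})=x_i^\top x_j+o(\sqrt p),\qquad i,j\in\mathcal C.$$
Every deleted pair therefore contains a replaced observation. For exhaustive screening, (A.2) and (A.4) show that $\mathcal C$ is an admissible subset. In both cases at most $m$ indices of $\mathcal C$ are deleted. The set $\mathcal D$ of replaced or deleted indices thus has at most $2m$ elements.

Every subset $J$ of the final $R$ satisfies $\|(M_{ij})_{i,j\in J}\|\le C(p+\tau|J|)$. For pairwise screening this follows by bounding row sums. By (A.4),
$$\Big\|\sum_{i\in J}y_iy_i^\top\Big\|\le C(p+\tau|J|).\tag{A.5}$$

*Comparison with the clean sample.* Let $N_i$ be nonnegative integers with sum $n$, and put
$$\beta=p\max_iN_i+\tau\sum_{i\in\mathcal D}N_i .$$
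Apply (A.2) and (A.5) to the level sets $\{i:N_i\ge k\}$, $k\ge1$, within $\mathcal D$ and within $R\setminus\mathcal C$. This gives
$$\Big\|\sum_{i\in R}N_iy_iy_i^\top-\sum_{i=1}^nN_ix_ix_i^\top\Big\|\le C\beta .$$
The corresponding sums of first powers differ by at most $C\beta$, by the Cauchy–Schwarz inequality. The total weights differ by at most $\beta$.

If $\beta=o(n)$, the weighted clean mean is bounded, and the weighted clean covariance matrix is close to $I$, then the two weighted covariance matrices differ by at most $C\beta/n$. So do their shapes. Taking $N_i=1$ proves the bound. Tolerance follows because $\Delta_0$ satisfies (1). ∎

### Proof of Theorem 3

Keep the standardized observations of the preceding proof. Let $N_i$ be either all 1 or the bootstrap counts. In both cases,
$$\beta=O_P(p\log n+m\tau)=o_P(\sqrt n).$$
By (F1) and (F2), the weighted clean covariance matrix equals $I+B$ with $\|B\|=O_P(\sqrt{p\log p/n})$. Its shape is $I+B^\circ+O(\|B\|^2)$. The quadratic remainder, the centering term, and $\operatorname{tr}B/p$ are all $o_P(n^{-1/2})$.

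By (2), the relative eigenvalue error and the loading error therefore equal
$$n^{-1}\sum N_i\{(v_j^\top x_i)^2-1\}\qquad\text{and}\qquad n^{-1}\sum N_i(h^\top x_i)(v_j^\top x_i),$$
up to $o_P(n^{-1/2})$. After division of the second by $|h|$, the variables being averaged have fixed distributions with variances 2 and 1. The central limit theorem and its bootstrap version for a mean (Bickel and Freedman 1981) complete the proof. ∎

### Proof of Theorem 4

Write the data as the rows of an $n\times p$ matrix. Let $G$ denote a standard normal matrix and $Q_0$ its law. For $\varepsilon\alpha^2<1$, let $Q_\alpha(u,s)$ be the law of
$$X=G(I-\varepsilon\alpha^2uu^\top)^{1/2}+\alpha\,su^\top .$$
Under $Q_\alpha$, the vector $u$ is uniform on the sphere and $s$ is independent of $u$ and distributed as in (3). From now on,
$$\alpha=t/\sqrt{1+\delta}.$$
Given $u$, the law $Q_\alpha$ is then model (3) with $\Sigma=(I+\delta uu^\top)^{-1}$. Its rows have covariance matrix $I$.

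We also need a larger amplitude. Put
$$l=\lfloor n^{-\eta/2}\sqrt p\rfloor,\qquad\theta=\frac1{2\log n},\qquad t_0=\theta\sqrt l,\qquad\alpha_0=\frac{t_0}{\sqrt{1+\varepsilon t_0^2}},\qquad\varrho=\frac\alpha{\alpha_0}.$$
For large $n$ we have $\varrho\le n^{-\eta/5}$. Moreover, for $G$ independent of $Y$,
$$Y\sim Q_{\alpha_0}(u,s)\quad\text{implies}\quad\varrho Y+\sqrt{1-\varrho^2}\,G\sim Q_\alpha(u,s).\tag{A.6}$$

Call an integer $k$ *typical* if $|k-m|\le\sqrt m\log n$, and call $s$ typical if its number of nonzero entries is typical. By Chernoff's bound, $s$ is atypical with probability at most $2e^{-(\log n)^2/3}$. Let $Q^{(k)}$ be $Q_{\alpha_0}$ conditioned on $s$ having $k$ nonzero entries.

**Lemma A.1.** Under (BPC), the rejection probabilities of any polynomial-time test under $Q_0$ and $Q^{(k)}$ differ by $o(1)$, uniformly over typical $k$.

*Proof.* It suffices to treat an arbitrary sequence of typical $k$. For large $n$ we have $k\le n^{1/2-\eta/2}$ and $l\le p^{1/2-\eta}$, so (BPC) applies. We construct a polynomial-time map that sends its two hypotheses to $Q_0$ and $Q^{(k)}$, up to $o(1)$ in total variation.

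*The map.* Let $\phi$ be the standard normal density. On $|z|\le\log n$, define densities
$$f_1(z)\propto\phi(z-\theta),\qquad f_0(z)\propto2\phi(z)-\phi(z-\theta).$$
The second is positive because $e^{1/2}<2$. The laws $f_1$ and $(f_0+f_1)/2$ are within $o(n^{-2})$ of $N(\theta,1)$ and $N(0,1)$ in total variation.

Replace each 1 in the binary matrix by a draw from $f_1$ and each 0 by a draw from $f_0$. Then multiply the rows by independent random signs. Up to $o(1)$, the result is $G$ under the null hypothesis and $G+t_0su_0^\top$ under the alternative. Here $u_0$ is a unit vector, and $s$ is uniform among the vectors with $k$ entries $\pm1$ and the rest 0.

Let $Z$ be a uniformly random orthonormal basis of the column space of this matrix. Output $ZW^{1/2}$, where $W$ is an independent $p\times p$ standard Wishart matrix with $n$ degrees of freedom. Under $Q_0$ the polar factors $Z$ and $W$ are independent and have exactly these null laws. So the null hypothesis is mapped to $Q_0$.

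*The alternative.* Fix $s$. The column space is spanned by $g+t_0s$, with $g\sim N_n(0,I)$, and by $p-1$ independent standard normal vectors. Let $L$ be the density of the direction of $g+t_0s$ relative to the uniform law on the sphere of $\mathbb R^n$. Relative to $Q_0$, the output has density $E_wL(Zw)$, where $w$ is uniform on the sphere of $\mathbb R^p$.

Now let $X\sim Q_{\alpha_0}(u,s)$ with $u$ uniform. The direction of $Xu$ also has density $L$. Form $\bar X$ by replacing the length of $Xu$ with an independent $\chi_n$ variable, leaving $X(I-uu^\top)$ unchanged. At the matrix $ZW^{1/2}$, the density of $\bar X$ relative to $Q_0$ is
$$E_uL\big(ZW^{1/2}u/|W^{1/2}u|\big)=E_w\{L(Zw)\pi_W(w)\},$$
where $\pi_W$ is the density of the direction of a $N_p(0,W/n)$ vector.

Under $Q_0$ we have $EL(Zw)=1$, and $Z$ is independent of $W$. The $L^1$ distance between the two densities is therefore at most
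$$E|\pi_W(w)-1|\le2E\,\mathrm{TV}\{N_p(0,W/n),N_p(0,I)\}.$$
This tends to 0 by Pinsker's inequality, because $\|W/n-I\|_F=O_P(p/\sqrt n)=o_P(1)$.

*Comparison of $X$ and $\bar X$.* Put $\delta_0=\varepsilon\alpha_0^2=o(1)$ and $z=Xu$, so that $z\sim N_n(\alpha_0s,(1-\delta_0)I)$. Given the direction $\omega=z/|z|$, the length $|z|$ has a density relative to $\chi_n$ whose logarithmic derivative at $r$ is
$$(\alpha_0s^\top\omega-\delta_0r)/(1-\delta_0).\tag{A.7}$$
We have $|\alpha_0^2k-n\delta_0|\le\sqrt{pm}\log n=o(\sqrt n)$ and $\alpha_0\sqrt k=o(\sqrt n)$. Hence
$$\alpha_0s^\top z=n\delta_0+o_P(\sqrt n),\qquad|z|=\sqrt n+O_P(1).$$
It follows that (A.7) is $o_P(1)$, uniformly on each window $|r-\sqrt n|\le K$. Conditioned on such a window, the two laws of the length thus differ by $o_P(1)$ in total variation. Both $|z|-\sqrt n$ and $\chi_n-\sqrt n$ are tight. Letting $K\to\infty$ gives $\mathrm{TV}(X,\bar X)\to0$. ∎

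Let $\mathcal H$ be the space of symmetric traceless $p\times p$ matrices with the Frobenius inner product, and put $U=(uu^\top)^\circ$. For a function $F$ of the data, let $F_D$ be its projection in $L^2(Q_0)$ onto the polynomials of degree at most $D$. We write $E_0$ for expectation under $Q_0$, and put
$$\kappa=n\varepsilon^2\alpha^8/p .$$

**Lemma A.2.** Let $F(X)$ be a positive semidefinite operator on $\mathcal H$ with trace at most 1. For each fixed $D$,
$$\big|E_{Q_\alpha}\langle U,F_D(X)U\rangle\big|\le C_D\,p^{-2}(1+\kappa).$$

*Proof.* Let $H_j$ be the orthonormal Hermite polynomials and $x_i$ the rows of $X$. Given $u$, the density of $Q_\alpha$ relative to $Q_0$ is
$$\prod_{i=1}^n\sum_{j\ge0}c_jH_j(u^\top x_i),\qquad c_j=\frac{\alpha^j}{\sqrt{j!}}\,E\big(s_1+\mathrm i\sqrt\varepsilon\,g\big)^j,$$
where $g\sim N(0,1)$ and $\mathrm i^2=-1$. Thus $c_0=1$, $c_2=0$, the odd coefficients vanish, and $|c_j|\le C_j\varepsilon\alpha^j$ for $j\ge4$. Because $\alpha^4\le p$ and $n\varepsilon^2\le1$,
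$$n\sum_{j=4}^Dc_j^2p^{-j/2}\le C\kappa/p\le C.\tag{A.8}$$

The expectation in the lemma equals $E_0\operatorname{tr}(F\Lambda)$, where
$$\Lambda=\sum_{j_1+\dots+j_n\le D}E_u\Big[(U\otimes U)\prod_ic_{j_i}H_{j_i}(u^\top x_i)\Big].$$
Its absolute value is at most $E_0\|\Lambda\|$. Write $\Lambda=\Lambda_0+\Lambda_1+\Lambda_2$, according to whether none, one, or at least two of the $j_i$ are nonzero. The operator $\Lambda_0$ is $2/\{p(p+2)\}$ times the identity.

Let $u'$ be an independent copy of $u$, and put $q=u^\top u'$. Then
$$\langle U,U'\rangle=q^2-1/p,\qquad E_0H_j(u^\top x_i)H_k(u'^\top x_i)=1\{j=k\}\,q^j .$$
Also $E\{(q^2-1/p)^2q^j\}\le C_jp^{-2-j/2}$ for even $j$. Orthogonality and (A.8) now give
$$E_0\|\Lambda_1\|_F^2\le C\kappa p^{-3},\qquad E_0\|\Lambda_2\|_F^2\le Cp^{-2}\sum_{d=2}^D(\kappa/p)^d\le C\kappa^2p^{-4}.$$
The bound on $\Lambda_2$ suffices. For $\Lambda_1$ we must gain a factor $p^{-1/2}$ in passing to the operator norm.

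Write $\Lambda_1=\sum_iK_i$, with $K_i$ iid, centered, and self-adjoint. Their law is invariant under the orthogonal group, which acts irreducibly on $\mathcal H$. Hence $E_0K_1^2$ is a multiple of the identity, and
$$\operatorname{tr}\{(E_0K_1^2)^2\}=(E_0\|K_1\|_F^2)^2/\dim\mathcal H .$$
Expand the fourth power, and use $\operatorname{tr}(K_1K_2K_1K_2)\le\operatorname{tr}(K_1^2K_2^2)$ and (F3). This gives
$$E_0\operatorname{tr}\Lambda_1^4\le nE_0\|K_1\|_F^4+3n^2\operatorname{tr}\{(E_0K_1^2)^2\}\le C\Big(\frac1n+\frac1{p^2}\Big)\big(E_0\|\Lambda_1\|_F^2\big)^2 .$$
Because $n\ge p^2$, we get $E_0\|\Lambda_1\|\le C\sqrt\kappa\,p^{-2}$. Adding the three bounds proves the lemma. ∎

**Lemma A.3.** Assume (BPC). Let $A(X)\in\mathcal H$ be computable in randomized polynomial time, with $\|A\|_F\le1$. Then, under $Q_\alpha$,
$$p^2\{u^\top A(X)u\}^2=O_P(1+\kappa).$$

*Proof.* Replace $A(X)$ by $OA(\Pi XO)O^\top$, where $O$ is a uniform orthogonal matrix and $\Pi$ is a uniform signed permutation matrix. This does not change the law of $u^\top Au$ under $Q_\alpha$.

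Put $F(X)=E(A\otimes A\mid X)$, the expectation being over the randomization. This operator satisfies the hypothesis of Lemma A.2, and
$$\langle U,F(X)U\rangle=E\{(u^\top Au)^2\mid X,u\}.$$
It is equivariant under rotations and invariant under signed permutations of the rows.

*The high-degree part is negligible.* Define
$$TF(Y)=E_GF(\varrho Y+\sqrt{1-\varrho^2}\,G),\qquad\Xi=T(F-F_D).$$
The operator $T$ multiplies the Hermite component of degree $d$ by $\varrho^d$. Thus $E_0\|\Xi\|_F^2\le\varrho^{2D}$. Fix $D$ so large that $p^2\varrho^D\to0$.

Suppose that the entries of $Y$ are at most $n$ in absolute value, which has probability tending to 1 under all the laws considered. Then $\Xi(Y)$ can be approximated in polynomial time to within $p^{-2}/4$ in Frobenius norm, with probability tending to 1. Indeed, $TF(Y)$ and each of the at most $(np+1)^D$ Hermite coefficients of $F_D$ is the mean of a variable that has second moment at most 1 and can be simulated in polynomial time. Polynomially many simulations therefore suffice.

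Consider the test that rejects when this approximation has norm above $p^{-2}/2$. Under $Q_0$ it rejects with probability $o(1)$. By Lemma A.1,
$$P\{\|\Xi(Y)\|_F>p^{-2}\}=o(1)\tag{A.9}$$
for $Y\sim Q^{(k)}$, uniformly over typical $k$. By the symmetries of $F$, the probability of this event under $Q_{\alpha_0}(u,s)$ depends only on the number of nonzero entries of $s$. Hence (A.9) holds conditionally on $(u,s)$, uniformly over $u$ and typical $s$.

*The low-degree part is small.* Let $Y\sim Q_{\alpha_0}$, and put
$$\zeta=p^2\langle U,TF(Y)U\rangle,\qquad\psi=1+p^2\langle U,TF_D(Y)U\rangle .$$
Outside the event in (A.9) we have $\psi\ge\zeta\ge0$.

Given $(u,s)$, the variable $\psi$ is a polynomial of degree at most $D$ in normal variables. Write $E'$ and $P'$ for conditioning on $(u,s)$. For typical $s$, (F3) and (A.9) give
$$E'|\psi|\le E'\psi+2(E'\psi^2)^{1/2}P'(\psi<0)^{1/2}\le E'\psi+o(1)\,E'|\psi| .$$
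So $E'|\psi|\le2E'\psi$ for large $n$.

For every $s$, the Hermite expansion shows that $|E'\psi|$ is bounded by a fixed power of $n$. Atypical $s$ therefore contribute $o(1)$ to $E\psi$. By (A.6) and Lemma A.2,
$$E\big(|\psi|\,1\{s\text{ typical}\}\big)\le2E\psi+o(1)\le C(1+\kappa).$$
Hence $\zeta=O_P(1+\kappa)$.

Finally, let $X=\varrho Y+\sqrt{1-\varrho^2}\,G$, which has law $Q_\alpha$. Then $\zeta$ is the conditional expectation of $p^2\{u^\top A(X)u\}^2$ given $(Y,u)$. The conditional Markov inequality completes the proof. ∎

*Proof of Theorem 4(a).* Let $X\sim Q_\alpha$ and $B=\hat\Gamma(X)-I$. For fixed $K$, adding noise as in (A.6) and checking whether $\|B\|>K\sqrt{p/n}$ is a polynomial-time test. Lemma A.1 and the hypothesis on $\hat\Gamma$ therefore give
$$\|B\|=O_P(\sqrt{p/n})\quad\text{under }Q_\alpha.\tag{A.10}$$
By (A.1), $\operatorname{tr}B/p=O_P(p/n)=o_P(n^{-1/2})$.

Apply Lemma A.3 to
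$$A=\frac{\sqrt n}{Kp}\,B^\circ\,1\{\|B\|\le K\sqrt{p/n}\},$$
with $K$ arbitrarily large. Because $\kappa/n\le\delta^2n^{-2\eta}$ and $n^{-1/2}\le\delta n^{-\eta}$, we obtain
$$u^\top Bu=O_P\big(\sqrt{(1+\kappa)/n}\big)=O_P(\delta n^{-\eta}).\tag{A.11}$$
This holds for uniform $u$. Hence $u^\top Bu=o_P(\delta)$ along some deterministic sequence $u_n$.

For $\Sigma=(I+\delta uu^\top)^{-1}$, the vector $u$ is an eigenvector of $\Gamma$ with eigenvalue $(1+\delta)^{-1+1/p}$. Therefore
$$u^\top\Delta u=(1+\delta)^{1-1/p}(1+u^\top Bu)-1=\delta+o_P(\delta).\qquad∎$$

*Proof of Theorem 4(b).* By orthogonal equivariance, (A.10) and (A.11) hold for every fixed $u$. By affine equivariance, the law of $\Delta$ in model (3) does not depend on $\Sigma$, so we take $\Sigma=I$. The data are then $XJ$ with $J=(I+\delta uu^\top)^{1/2}$. In operator norm,
$$\Delta=(1+\delta)^{-1/p}J(I+B)J-I=\delta uu^\top+B+o_P(\delta).$$
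As $\delta\le\sqrt{p/n}$, this gives the bound on $\|\Delta\|$.

The law of $B$ is invariant under the orthogonal maps that fix $u$. Let $w,w'$ be unit vectors orthogonal to $u$. Averaging over these maps gives
$$u^\top Bw=O_P\Big(\frac{\|B\|}{\sqrt p}\Big),\qquad w^\top Bw'=(w^\top w')\frac{\operatorname{tr}B-u^\top Bu}{p-1}+O_P\Big(\frac{\|B\|}{\sqrt p}\Big).$$
Both are $O_P(n^{-1/2})$. With (A.11), this shows that $a^\top Bb=o_P(\delta)$ for all deterministic unit vectors $a,b$. The statement about $\hat\lambda_j$ follows from (2). ∎

### Proof of Corollary 1

An estimator that tolerates $n^\eta\sqrt{n/p}$ outliers satisfies the rate hypothesis of Theorem 4. Apply part (a) with $\eta'=\min(\eta/3,\gamma/6)$ in place of $\eta$, and with $m=n^{2\eta'}\sqrt{n/p}$. With probability tending to 1, model (3) replaces at most $2m\le n^\eta\sqrt{n/p}$ observations. Yet $\sqrt n\,u^\top\Delta u\to\infty$ in probability, which contradicts (1). ∎
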